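# A Sharp Regularity Barrier for QR Decompositions of Diffeomorphisms

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Fisher–Rao description of the QR decomposition, the horizontal distribution is integrable because triangular matrices form a Lie algebra. We determine how much regularity this property permits for diffeomorphisms. Let $M$ be a closed connected manifold of dimension at least two, and let $\mathfrak k$ be any Lie algebra of smooth vector fields complementary to the divergence-free ones. We prove that the operator solving $\operatorname{div}u=f$ in $\mathfrak k$ is not compact in any of the classical Sobolev or Hölder norms. In particular, it gains no fraction of a derivative. Consequently, if a right-invariant metric with an integrable horizontal distribution is bounded below by the $H^s$ norm and above by the $H^{s'}$ norm, then $s'\ge s+1$. Both bounds are attained on the torus by the Knothe–Rosenblatt maps. We also show that if the solution operator is bounded in one of these norms, then it is block triangular in some chart inside every nonempty open set where $\mathfrak k$ spans the tangent spaces.

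## 1. Introduction

The polar and QR decompositions both separate an orthogonal factor from an invertible matrix. They differ in the remaining factor: triangular matrices with positive diagonal form a group, while positive definite symmetric matrices do not. Modin [1] explains this difference through Riemannian geometry. The QR decomposition comes from a right-invariant metric on $\mathrm{GL}(n)$ that descends to the Fisher–Rao metric and has an *integrable* horizontal distribution. The triangular group is then isometric to the base, and the entropy gradient flow lifts to it without a projection [1, §3.2].

For Sobolev diffeomorphisms of a closed manifold, a Fisher–Rao factorization is constructed in [2]; see [3, 4] for the surrounding geometry. It is natural to ask how much of the matrix structure can be kept in infinite dimensions. This question is raised in [1, §4.2.1], where the torus is proposed as a test case.

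Two desirable properties are at stake.

- **Regularity.** The transport map should be smoother than the density it produces. The factor in [2] gains one derivative, as do the maps of Dacorogna and Moser [5] in Hölder spaces.
- **Composition.** The transport maps should form a group. The triangular maps of Knothe [6] and Rosenblatt [7] do, but they are in general only as smooth as the density.

We show that in dimension at least two these properties are incompatible already at the infinitesimal level. No assumption of locality, symmetry, or pseudodifferential structure is made.

### 1.1. Contributions

The new results, for closed connected manifolds of dimension at least two, are

- non-compactness of the horizontal lift, in the classical Sobolev and Hölder norms, for every integrable right-invariant horizontal distribution (Theorem 2.3);
- a sharp lower bound on the degeneracy of right-invariant metrics with such a distribution (Corollary 2.5);
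- the corresponding barrier for QR decompositions whose factor depends smoothly on the density (Corollary 2.6);
- local block triangularity of bounded horizontal lifts, in regions where the horizontal fields span the tangent spaces (Theorem 2.4).

The example showing sharpness (§2.2) is the classical Knothe–Rosenblatt construction. A triangular factor on the torus is also sketched in a suppressed paragraph of the arXiv source of [1].

It is well known that gradient fields are not closed under brackets, and Abdelgalil and Georgiou [8] study the diffeomorphisms obtained by composing optimal transport maps. These facts concern one particular horizontal distribution. We know of no earlier obstruction that covers all of them.

The proof borrows three ideas. Pseudodifferential operators are recognized through commutators, following Beals [9] and Hörmander [10]. Rank-one matrices in the isotropy algebra are used as in the theory of Lie algebras of infinite type [11]. Brackets of rapidly oscillating fields are used to produce slowly varying ones, as in averaging theory [12].

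## 2. Fisher–Rao geometry and QR decompositions

### 2.1. Principal bundle structure

Let $M$ be a closed connected $n$-manifold with a smooth positive probability density $\mu$. Integrals and divergences refer to $\mu$. Write $\mathrm{Dens}(M)$ for the smooth positive probability densities, $\mathfrak X$ for the smooth vector fields, and $\mathfrak X_\mu$ for the divergence-free ones. The projection
$$\pi:\mathrm{Diff}(M)\to\mathrm{Dens}(M),\qquad \pi(\varphi)=\varphi^*\mu,$$
has vertical spaces $\mathfrak X_\mu\circ\varphi$. The squared Fisher–Rao length of $D\pi(\varphi)(u\circ\varphi)$ is $\int(\operatorname{div}u)^2$.

A right-invariant horizontal distribution has the form $\mathfrak k\circ\varphi$, where $\mathfrak k$ is a linear complement of $\mathfrak X_\mu$. We call it *integrable* if $\mathfrak k$ is closed under brackets.

**Definition 2.1.** A *QR splitting* is a Lie subalgebra $\mathfrak k\subset\mathfrak X$ such that $\mathfrak X=\mathfrak X_\mu\oplus\mathfrak k$. Its *horizontal lift* is the linear map $P:C^\infty(M)\to\mathfrak k$ determined by
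$$\operatorname{div}Pf=f-\int f .$$

We extend $P$ complex linearly, so it commutes with complex conjugation. Since $\operatorname{div}[u,w]=u(\operatorname{div}w)-w(\operatorname{div}u)$, closure under brackets gives
$$[Pf,Pg]=P\big(dg(Pf)-df(Pg)\big).\tag{1}$$

**Definition 2.2.** A *smooth QR decomposition* is a subgroup $K\subset\mathrm{Diff}(M)$ such that $\pi|_K$ is bijective and its inverse $R$ is a smooth map into $\mathrm{Diff}(M)$.

In this case every diffeomorphism factors uniquely as $\varphi=Q\circ R(\varphi^*\mu)$ with $Q^*\mu=\mu$.

Such a decomposition yields a QR splitting. Indeed, the image $\mathfrak k$ of $DR(\mu)$ is a closed complement of $\mathfrak X_\mu$. It consists of the initial velocities of smooth curves in $K$ starting at the identity, so it is invariant under conjugation by $K$. Differentiating this invariance gives $[\mathfrak k,\mathfrak k]\subset\mathfrak k$.

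By a *classical norm of order $s$* we mean one of the following:

- $H^s$, with $s\in\mathbb R$;
- $W^{s,r}$, with $s$ a nonnegative integer and $1\le r\le\infty$;
- $C^s$, with $s\ge0$, understood as a Hölder norm if $s$ is not an integer.

When we call $P$ bounded or compact, the same norm is used for functions and for vector fields. Compact means that bounded sets have totally bounded images.

### 2.2. The torus

Let $M=\mathbb R^n/\mathbb Z^n$ and $\mu=dx$. Let $K$ consist of the diffeomorphisms whose $i$th component depends only on $x^1,\dots,x^i$ and, as a function of $x^i$, is an orientation-preserving circle diffeomorphism fixing $0$. This is a group.

For a function $f$, denote by $f_i$ its average over $x^{i+1},\dots,x^n$. Integrating out one variable at a time shows that $\det DR=\rho$ has exactly one solution in $K$:
$$R^i(x)=\int_0^{x^i}\frac{\rho_i(x^1,\dots,x^{i-1},t)}{\rho_{i-1}(x^1,\dots,x^{i-1})}\,dt .$$
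Thus $K$ is a smooth QR decomposition. Its horizontal lift is
$$(Pf)^i(x)=\int_0^{x^i}(f_i-f_{i-1})(x^1,\dots,x^{i-1},t)\,dt.\tag{2}$$
By inspection, $P$ is bounded in $C^s$ and $W^{s,r}$. By interpolation, it is bounded in $H^s$ for $s\ge0$.

Now define a right-invariant metric by its value at the identity,
$$\mathcal G(u,u)=\int|u-P\operatorname{div}u|^2+\int(\operatorname{div}u)^2 .\tag{3}$$
The orthogonal complement of $\mathfrak X_\mu$ is the image of $P$. Hence $\pi$ is a Riemannian submersion onto the Fisher–Rao metric, and $\pi|_K$ is an isometry, just as for matrices. Since $P$ is bounded in $L^2$,
$$c\|u\|_{L^2}^2\le\mathcal G(u,u)\le C\|u\|_{H^1}^2.\tag{4}$$

### 2.3. The regularity barrier

Our main result says that no other choice of group or manifold improves on (2) and (4).

**Theorem 2.3.** *Let $n\ge2$. The horizontal lift of a QR splitting is not compact in any classical norm. In particular, there is no estimate*
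$$\|Pf\|_{H^{s+\varepsilon}}\le C\|f\|_{H^s}\qquad\text{or}\qquad\|Pf\|_{C^{s+\varepsilon}}\le C\|f\|_{C^s}$$
*with $\varepsilon>0$.*

The restriction on the dimension is necessary, since (2) gains a derivative when $n=1$. We deduce the theorem from a description of the borderline case.

**Theorem 2.4.** *Suppose the horizontal lift of a QR splitting $\mathfrak k$ is bounded in some classical norm. Let $V$ be a nonempty open set on which the fields of $\mathfrak k$ span every tangent space. Then $V$ contains a chart $U$, with $\mu=dx$, such that*

*(a) $P(\partial_n\theta)=\theta\,\partial_n$ on $U$, for every $\theta\in C_c^\infty(U)$;*

*(b) $\partial_n(Pf)^i=0$ on $U$, for every $f\in C_c^\infty(U)$ and every $i<n$.*

For surfaces, (b) says that the Jacobian matrix of $Pf$ is triangular on $U$. Both theorems are proved in §3. Let us first draw the geometric consequences.

**Corollary 2.5.** *Let $n\ge2$, and let $\mathcal G$ be a right-invariant metric on $\mathrm{Diff}(M)$ with*
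$$c\|u\|_{H^s}^2\le\mathcal G(u,u)\le C\|u\|_{H^{s'}}^2,\qquad c>0.$$
*If the $\mathcal G$-orthogonal complement of $\mathfrak X_\mu$ in $\mathfrak X$ is a QR splitting, then $s'\ge s+1$. Equality holds for the metric (3).*

*Proof.* Choose a Riemannian metric on $M$ with volume density $\mu$. The field $Pf$ minimizes $\mathcal G$ among all fields with the same divergence. Comparison with $\nabla\Delta^{-1}(f-\int f)$ gives $\|Pf\|_{H^s}\le C'\|f\|_{H^{s'-1}}$. Theorem 2.3 forces $s\le s'-1$. The last assertion is (4). ∎

**Corollary 2.6.** *Let $n\ge2$ and $\varepsilon>0$, and embed $M$ in a Euclidean space. No smooth QR decomposition satisfies*
$$\|R(\rho\mu)-\mathrm{id}\|_{s+\varepsilon}\le C\|\rho-1\|_s$$
*for all smooth densities $\rho\mu$ near $\mu$, in either the $H^s$ or the $C^s$ scale.*

*Proof.* Take $\rho=1+tf$ with $\int f=0$, divide by $t$, and let $t\to0$. The resulting estimate contradicts Theorem 2.3. ∎

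## 3. Local structure of the horizontal lift

Throughout §§3.1–3.4, the hypotheses of Theorem 2.4 are in force, with norm $\|\cdot\|$ of order $s$. We may take $V$ to be a chart in which $\mu=dx$.

We first show that $P$ acts on generic plane waves as a pseudodifferential operator. We then insert plane waves into (1).

### 3.1. Norms and commutators

Put $e_\xi(x)=e^{i\xi\cdot x}$, and let $\|\cdot\|_*$ be the norm dual to $\|\cdot\|$. Set $r=2$ for $H^s$ and $r=\infty$ for $C^s$, and let $r'$ be the conjugate exponent.

We use only the following properties of classical norms. Multiplication by a smooth function is bounded. For a sufficiently large $m$, the norm lies between those of $H^{-m}$ and $H^m$. Finally, for $\chi$ supported in a fixed compact subset of a chart, as $|\xi|\to\infty$,
$$\begin{aligned}|\xi|^{-s}\|\chi e_\xi\|&\le C\|\chi\|_{L^r}+o(1)\|\chi\|_{H^m},\\ |\xi|^{s}\|\chi e_\xi\|_*&\le C\|\chi\|_{L^{r'}}+o(1)\|\chi\|_{H^m}.\end{aligned}\tag{5}$$
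For $H^s$ these estimates follow from Plancherel's theorem. For the other norms they follow from Leibniz's rule and integration by parts, with a translation by half a wavelength for a fractional Hölder exponent.

Thus any bounded operator $A$ satisfies, for large $|\xi|$,
$$\Big|\int\psi\,e_{-\xi}\,A(\chi e_\xi)\Big|\le C_A\|\psi\|_{H^m}\|\chi\|_{H^m}.\tag{6}$$

For $v\in\mathfrak k$ and an operator $A$ from functions to vector fields, define
$$(\delta_vA)f=[v,Af]-A(vf).$$
Let $\mathcal A$ be the linear span of the operators
$$P\circ dh_1\circ P\circ\cdots\circ dh_l\circ P,\qquad l\ge0,\quad h_j\in C^\infty(M),$$
where $dh_j$ acts by contraction.

**Lemma 3.1.** *Every operator in $\mathcal A$ is bounded, and $\delta_v\mathcal A\subset\mathcal A$ for all $v\in\mathfrak k$.*

*Proof.* Each factor is bounded. By (1),
$$\delta_vP=-P\circ d(\operatorname{div}v)\circ P.$$
The commutator of the Lie derivative along $v$ with contraction by $dh$ is contraction by $d(vh)$. Leibniz's rule gives the claim. ∎

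### 3.2. Regular covectors

For $v\in\mathfrak k$, put $H_v(x,\xi)=\xi\cdot v(x)$. Call a nonzero covector $(x,\xi)$ *regular* if there are $2n$ fields in $\mathfrak k$ whose functions $H_v$ have independent differentials at $(x,\xi)$.

**Lemma 3.2.** *After shrinking $V$, the following holds at every $x\in V$: all covectors outside a union of $n$ hyperplanes are regular.*

*Proof.* Shrink $V$ so that the 1-jets of fields in $\mathfrak k$ form a vector bundle. This bundle is the pointwise kernel of a real first-order differential system $Q$. Let $\sigma(x,\xi)a$ be the value of $Q$ on the jet with value zero and derivative $a\otimes\xi$.

We claim that $\sigma(x,\xi)$ is never injective. Suppose it is. Then its transpose is surjective near $x$. Choose a nonzero real test function $\psi$ supported there. The formal transpose of $Q$ satisfies
$$e_{\lambda\xi}\,Q^t(b\,e_{-\lambda\xi})=i\lambda\sigma^tb+Q^tb .$$
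Solving successively in powers of $1/\lambda$, we find for any $N$ compactly supported $b_\lambda$ such that
$$Q^t(b_\lambda e_{-\lambda\xi})=d(\psi e_{-\lambda\xi})+O(\lambda^{-N})\quad\text{in }H^m.$$
Pair this with $v=P(\psi e_{\lambda\xi})$, which satisfies $Qv=0$ and $\|v\|_{H^{-m}}=O(\lambda^m)$. For $N>m$ we obtain $\int\psi e_{-\lambda\xi}\operatorname{div}v\to0$. But this integral tends to $\int\psi^2>0$. The claim follows.

Hence, for each $i$, some field in $\mathfrak k$ vanishes at $x$ and has derivative $a_i\otimes dx^i$ there, with $a_i\ne0$. The differential of its function $H_v$ at $(x,\xi)$ is $(\xi\cdot a_i)\,dx^i$. Add $n$ fields spanning $T_xM$. The resulting $2n$ differentials are independent whenever all $\xi\cdot a_i$ are nonzero. ∎

### 3.3. The symbol

We use the basic calculus of pseudodifferential operators and wave front sets [10, §18.1], and the following characterization [10, Theorem 18.2.8].

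> Let $k$ be a compactly supported distribution on $\mathbb R^n\times\mathbb R^n$. Suppose that $k$ and all its iterated derivatives along smooth vector fields tangent to the diagonal lie in one fixed Sobolev space. Then $k$ is the kernel of a pseudodifferential operator with symbol in $S^{m_0}_{1,0}$, for some $m_0$.

**Lemma 3.3.** *Let $(x_0,\xi_0)$ be regular. There are a conic neighborhood $U_0\times\Gamma$ of it, consisting of regular covectors, and a smooth map $p:U_0\times\Gamma\to\mathbb C^n$ with the following properties.*

*The functions $p_\lambda(x,\xi)=p(x,\lambda\xi)$, $\lambda\ge1$, are bounded in $C^\infty(U_0\times\Gamma)$. For every $N$,*
$$e_{-\lambda\xi}P(\chi e_{\lambda\xi})=\sum_{|\gamma|<N}\frac{(i\lambda)^{-|\gamma|}}{\gamma!}\,\partial_\xi^\gamma p_\lambda\,\partial^\gamma\chi+O(\lambda^{-N})\quad\text{in }C^\infty(U_0),\tag{7}$$
*uniformly for $\chi$ in bounded subsets of $C_c^\infty(U_0)$ and $\xi$ in compact subsets of $\Gamma$. Moreover,*
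$$i\lambda\,\xi\cdot p_\lambda+\operatorname{div}_xp_\lambda=1+O(\lambda^{-\infty}),\tag{8}$$
*and $\limsup_{\lambda\to\infty}|p_\lambda(x_0,\xi_0)|\le C_0$, where $C_0$ does not depend on $\xi_0$.*

*Proof.* Choose $v_1,\dots,v_{2n}$ as in the definition of regularity, and write $H_j=H_{v_j}$.

*Step 1: a symbol of some order.* Let $k(x,y)$ be the kernel of some $A\in\mathcal A$. On kernels, $\delta_{v_j}$ acts as a first-order differential operator $\mathcal V_j$ with scalar principal symbol
$$i\big(H_j(x,\xi)+H_j(y,\eta)\big).\tag{9}$$
Every operator in $\mathcal A$ is bounded from $H^m$ to $H^{-m}$. Its kernel therefore lies in $H^{-m'}_{\rm loc}$, where $m'$ depends only on $m$ and $n$. By Lemma 3.1, all the distributions $\mathcal V_{j_1}\cdots\mathcal V_{j_l}k$ lie in this same space.

The $2n$ symbols (9) vanish on the conormal bundle of the diagonal, which has codimension $2n$. Their differentials are independent at $z_0=(x_0,x_0,\xi_0,-\xi_0)$. So, in a conic neighborhood of $z_0$, the symbol of any vector field $L$ tangent to the diagonal is a combination of them with smooth coefficients of degree zero.

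If $B$ is a classical pseudodifferential operator of order zero microsupported in that neighborhood, it follows that
$$LB=\sum_jB_j\mathcal V_j+B_0$$
modulo smoothing operators, where the $B_j$ are (matrix) operators of the same kind. By induction, all iterated tangential derivatives of $Bk$ lie in $H^{-m'}_{\rm loc}$.

Choose $B$ with compactly supported kernel and microlocally equal to the identity near $z_0$. By the quoted theorem, $Bk$ is the kernel of a pseudodifferential operator with some symbol $p_A\in S^{m_0}_{1,0}$.

*Step 2: the remainder.* By microlocal elliptic regularity, all the symbols (9) vanish on $\mathrm{WF}(k)$. The vectors $v_j(x_0)$ span the tangent space, so above $(x_0,x_0)$ this forces $\xi=-\eta$. Thus the wave front set of $k-Bk$ has no point above $(x_0,x_0)$ with $-\eta\in[0,\infty)\xi_0$.

By closedness, we can choose $U_0$ and $\Gamma$ so that it has no point above $U_0\times U_0$ with $-\eta\in\overline\Gamma$, including $\eta=0$. The choice depends only on $B$ and the $H_j$, not on $A$. The operator with kernel $k-Bk$ then sends $\chi e_{\lambda\xi}$ to $O(\lambda^{-\infty})$ in $C^\infty(U_0)$.

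The usual expansion of a pseudodifferential operator on a plane wave now gives (7) for $A$ and $p_A$, with error $O(\lambda^{m_0-N})$. Shrink $U_0\times\Gamma$ so that the $dH_j$ are independent throughout.

*Step 3: the order is zero.* All estimates in this step are local on $U_0\times\Gamma$. Take $\chi=1$ near the points under consideration. By (6), the functions $p_{A,\lambda}$ are bounded in $H^{-m}$. They are also $O(\lambda^{m_0})$ in every Sobolev norm. Interpolation makes them $O(\lambda^{1/2})$ in $C^\infty$.

Let
$$\mathcal H_j=v_j\cdot\partial_x-\partial_xH_j\cdot\partial_\xi$$
be the Hamiltonian vector field of $H_j$. Insert the expansion into the definition of $\delta_{v_j}A$. This gives
$$p_{\delta_{v_j}A,\lambda}=\mathcal H_jp_{A,\lambda}-(Dv_j)p_{A,\lambda}+O(\lambda^{-1/2})\quad\text{in }C^\infty.$$
By Lemma 3.1 and induction, every iterated derivative of $p_\lambda:=p_{P,\lambda}$ along the $\mathcal H_j$ is bounded in $H^{-m}$. These fields form a frame, so $p_\lambda$ is bounded in $C^\infty$. Taking additional terms in the expansion now gives the error stated in (7).

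*Step 4: the remaining assertions.* Taking the divergence of $P(\chi e_{\lambda\xi})$ where $\chi=1$ gives (8). If $a$ is any subsequential limit of $p_\lambda(\cdot,\xi_0)$, then (5) and (7) give
$$\Big|\int a\chi^2\Big|\le C\|\chi\|_{L^r}\|\chi\|_{L^{r'}},$$
with $C$ independent of $\xi_0$. Concentrating a fixed bump function at $x_0$ by dilation yields $|a(x_0)|\le C_0$. ∎

By (7), symbols obtained from different regular covectors agree up to $O(\lambda^{-\infty})$ where both are defined. We denote all of them by $p$.

### 3.4. Brackets of plane waves

We apply (1) in two ways. First we use waves whose frequencies have a nonzero sum.

**Lemma 3.4.** *Let $x\in U_0$. If $p_\lambda(x,\cdot)$ converges locally uniformly on $\Gamma$, along a sequence $\lambda\to\infty$, to a real-valued map $a$, then $a=0$.*

*Proof.* The map $a$ is continuous and bounded, and $\xi\cdot a(\xi)=0$ by (8). Since $P$ commutes with conjugation, (7) also holds on $-\Gamma$, with limit $a(-\xi)=a(\xi)$.

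Suppose $a(\xi)\ne0$. Choose $\eta\in\Gamma\cup(-\Gamma)$, outside the hyperplanes of Lemma 3.2, with $\eta\cdot a(\xi)=1$. For $\tau\ne0$ put
$$t(\tau)=\xi\cdot a(\tau\eta).$$
This function is continuous, bounded, and even.

For all but finitely many $\tau$, the covector $\zeta=\xi+\tau\eta$ is regular at $x$. Apply (1) to $f=\chi e_{\lambda\xi}$ and $g=\chi e_{\lambda\tau\eta}$, where $\chi=1$ near $x$ and has sufficiently small support. Evaluate at $x$ using (7), and divide by $i\lambda e_{\lambda\zeta}$. We obtain
$$\tau\,a(\tau\eta)-t(\tau)\,a(\xi)=\big(\tau-t(\tau)\big)\,p_\lambda(x,\zeta)+o(1).$$
Contraction with $\eta$ gives
$$-t(\tau)=\big(\tau-t(\tau)\big)c(\tau),\tag{10}$$
where $c(\tau)$ is a limit point of $\eta\cdot p_\lambda(x,\zeta)$. We have $|c(\tau)|\le C_0|\eta|$. For small $\tau$ we have $c(\tau)=\eta\cdot a(\xi+\tau\eta)$, so $c(\tau)\to1$ as $\tau\to0$.

By (10) and continuity,
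$$|t(\tau)|\le C_0|\eta|\,|\tau-t(\tau)|\qquad\text{for every }\tau\ne0.$$
Hence $\kappa(\tau)=t(\tau)/\tau$ never equals $1$. It tends to zero as $\tau\to\pm\infty$, so $\kappa<1$ on both half-lines. Since $\kappa$ is odd, $|\kappa|<1$. But then (10) gives
$$c=\frac{\kappa}{\kappa-1}<\frac12,$$
which contradicts $c(\tau)\to1$. ∎

For waves of opposite frequencies, we use a weak form of (1). Given a smooth real 1-form $\alpha$ compactly supported in $V$, define a distribution $q_\alpha$ and a distributional 1-form $\beta_\alpha$ by
$$\langle q_\alpha,f\rangle=\int\alpha(Pf),\qquad\beta_\alpha=\alpha+dq_\alpha .$$

**Lemma 3.5.** *The form $\beta_\alpha$ is smooth on $V$. For smooth $w,f,g$ compactly supported in $V$,*
$$\int\beta_\alpha(w)=\int\alpha(w-P\operatorname{div}w),\tag{11}$$
$$\int\beta_\alpha(gPf-fPg)=\int d\alpha(Pf,Pg).\tag{12}$$

*Proof.* Let $v_1,\dots,v_l\in\mathfrak k$. In $\int\alpha(P(v_1\cdots v_lf))$, move the derivatives to the left by Lemma 3.1 and integrate by parts. The result is bounded by a constant times $\|f\|_{H^m}$. Since $\mathfrak k$ spans the tangent spaces on $V$, all derivatives of $q_\alpha$ belong to $H^{-m}_{\rm loc}(V)$. Thus $q_\alpha$ is smooth there. Integration by parts gives (11).

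For (12), write $u=Pf$, $w=Pg$, and
$$E=\Big(\int f\Big)\int\alpha(w)-\Big(\int g\Big)\int\alpha(u).$$
The formula for the exterior derivative gives
$$\int\alpha([u,w])=\int\alpha(gu-fw)-\int d\alpha(u,w)+E.$$
On the other hand,
$$dg(u)-df(w)=\operatorname{div}(gu-fw)+g\int f-f\int g.$$
By (1), the same integral therefore equals $-\int dq_\alpha(gu-fw)+E$. Comparing the two expressions proves (12). ∎

### 3.5. Proofs of the theorems

*Proof of Theorem 2.4.* Shrink $V$ as in Lemma 3.2, and fix $U_0$ and $\Gamma$ as in Lemma 3.3. For $x\in U_0$ consider the vector space
$$E_x=\big\{(\beta_\alpha(x),d\beta_\alpha(x)):\ \alpha\text{ compactly supported in }U_0\big\}\subset T_x^*M\oplus\Lambda^2T_x^*M .$$
Its dimension is constant on some nonempty open set $U\subset U_0$.

*Step 1: $E_x$ is a proper subspace.* Suppose instead that it is the whole space on $U$. Fix $\xi\in\Gamma$. Take real $\theta,\chi\in C_c^\infty(U)$ with $\chi=1$ near $\operatorname{supp}\theta$. Insert $f=\theta e_{\lambda\xi}$ and $g=\chi e_{-\lambda\xi}$ into (12). Since $d\beta_\alpha=d\alpha$, expansion (7) and its complex conjugate give
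$$2i\int\theta\,\beta_\alpha(\operatorname{Im}p_\lambda)=\int\theta\,d\beta_\alpha(p_\lambda,\overline{p_\lambda})+O(\epsilon_\lambda/\lambda),\tag{13}$$
where
$$\epsilon_\lambda=\lambda^{-1}+\sup_{\operatorname{supp}\theta}|\partial_\xi p_\lambda(\cdot,\xi)|.$$

Let $\omega$ be any smooth real 1-form compactly supported in $U$. By our supposition and a partition of unity, there are finitely many $\alpha_j$ and $\theta_j$ with
$$\sum_j\theta_j\beta_{\alpha_j}=\omega,\qquad\sum_j\theta_j\,d\beta_{\alpha_j}=0.$$
Summing (13) cancels the quadratic terms and leaves
$$\lambda\int\omega(\operatorname{Im}p_\lambda)=O(\epsilon_\lambda),\tag{14}$$
with the supremum in $\epsilon_\lambda$ now taken over the supports of all the $\theta_j$.

Since $\epsilon_\lambda$ is bounded, (14) shows that every $C^\infty$ limit of $p_\lambda$ on $U\times\Gamma$ is real. By Lemma 3.4, every such limit is zero. Hence $p_\lambda\to0$ in $C^\infty(U\times\Gamma)$, and so $\epsilon_\lambda\to0$.

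Using (14) again, we find $\lambda\operatorname{Im}p_\lambda(\cdot,\xi)\to0$ in distributions on $U$. But the real part of (8) says
$$-\lambda\,\xi\cdot\operatorname{Im}p_\lambda+\operatorname{div}_x\operatorname{Re}p_\lambda\to1,$$
and both terms on the left tend to zero. This is a contradiction.

*Step 2: proof of (a).* By Step 1, after shrinking $U$ there are a smooth vector field $X$ and a smooth skew matrix field $\Lambda$, never both zero, such that
$$\beta_\alpha(X)+\sum_{i,j}\Lambda^{ij}\partial_i(\beta_\alpha)_j=0\quad\text{on }U$$
for every $\alpha$ compactly supported in $U_0$. For $\theta\in C_c^\infty(U)$, set
$$w^j=\theta X^j-\sum_i\partial_i(\theta\Lambda^{ij}).$$
Then $\int\beta_\alpha(w)=0$, and $\operatorname{div}w=\operatorname{div}(\theta X)$ because $\Lambda$ is skew. By (11),
$$P\operatorname{div}(\theta X)=w\quad\text{on }U_0.\tag{15}$$

We claim that $\Lambda=0$. If $X$ vanished on an open set where $\Lambda\ne0$, then (15) would give $w=0$ for every $\theta$ supported there, which is impossible. So if $\Lambda$ is not identically zero, there is a point where both $X$ and $\Lambda$ are nonzero.

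Choose coordinates near that point in which $X$ is constant. A nonzero skew matrix has rank at least two, so there is a covector $\xi$ with $\xi\cdot X=0$ and $\Lambda\xi\ne0$ at the point. For $\theta=\chi e_{\lambda\xi}$ we have
$$\operatorname{div}(\theta X)=e_{\lambda\xi}\operatorname{div}(\chi X),$$
whose amplitude does not depend on $\lambda$. In contrast, $\lambda^{-1}e_{-\lambda\xi}w$ has a nonzero limit for suitable $\chi$. This contradicts (15) and (6).

Thus $\Lambda=0$, and $X$ vanishes nowhere. Shrink $U$ and straighten $X$. Then change the last coordinate so that $\mu=dx$, which keeps $X$ parallel to $\partial_n$. Equation (15) becomes (a).

*Step 3: proof of (b).* Let $v=Pf$ and $w=\theta\partial_n$, with $f,\theta\in C_c^\infty(U)$. By (a) and (1),
$$[v,w]=P\operatorname{div}[v,w]\quad\text{on }U.$$
Now $[v,w]=(v\theta)\partial_n-\theta Y$, where $Y=\partial_nv$. Applying (a) to $v\theta$ and subtracting gives
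$$P\operatorname{div}(\theta Y)=\theta Y\quad\text{on }U.\tag{16}$$

At any point of $U$, choose a regular covector $\xi$ with $\xi_n\ne0$, and take $\theta=\chi e_{\lambda\xi}$ with $\chi$ of small support and equal to $1$ near the point. By (a), the first $n-1$ components of $p_\lambda$ are $O(\lambda^{-\infty})$ near that covector. By (7), the same holds for the first $n-1$ components of the left side of (16). Hence $Y^i=0$ for $i<n$. ∎

*Proof of Theorem 2.3.* Suppose $P$ is compact, and therefore bounded. Then, in any chart and for any test functions $\chi,\psi$,
$$\int\psi\,e_{-\xi}\,P(\chi e_\xi)\to0\qquad\text{as }|\xi|\to\infty.\tag{17}$$
Indeed, by (5) the fields $|\xi|^{-s}P(\chi e_\xi)$ form a totally bounded set. The functionals $u\mapsto|\xi|^s\int\psi e_{-\xi}u$ are uniformly bounded and tend to zero on each smooth field. They therefore tend to zero uniformly on that set.

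Let $d$ be the maximal dimension of $\{v(x):v\in\mathfrak k\}$. It is attained on a nonempty open set.

Suppose $d<n$. By the Frobenius theorem, there is a chart in which every field of $\mathfrak k$ has first component zero. For $\xi=\lambda\,dx^1$ and a nonzero real test function $\chi$, integration by parts gives
$$\int\chi^2+o(1)=\int\chi e_{-\xi}\operatorname{div}P(\chi e_\xi)=-\int e_{-\xi}\,d\chi\big(P(\chi e_\xi)\big).$$
The right side tends to zero by (17), a contradiction.

Suppose $d=n$, and take the chart $U$ of Theorem 2.4. Since $n\ge2$, the wave with $\xi=\lambda\,dx^1$ does not depend on $x^n$. By (a),
$$e_{-\xi}\,P(e_\xi\,\partial_n\chi)=\chi\,\partial_n\quad\text{on }U$$
for every $\lambda$. This also contradicts (17).

Finally, either estimate in the theorem would make $P$ compact, by the Rellich or the Arzelà–Ascoli theorem. ∎

## 4. Outlook

### 4.1. Other manifolds

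Our results limit the regularity of QR splittings, but do not decide which manifolds have one. The line field in Theorem 2.4 is constructed only locally. It would be interesting to know whether it must extend to a global one, which would exclude bounded splittings on even-dimensional spheres.

### 4.2. Splittings that lose derivatives

Boundedness of the horizontal lift is not automatic. If $X$ is a constant Diophantine vector field on the torus of dimension $n\ge2$, then $\{\theta X:\theta(0)=0\}$ is a QR splitting, and small divisors make its lift unbounded in every $H^s$. Theorem 2.4 does not describe such splittings, and their classification remains open.
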